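\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ev}[1]{[\![#1]\!]}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\oi}[1]{\mathopen{]}#1\mathclose{[}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\pref}{\succcurlyeq}

\begin{document}

\title{A Direct Proof of the Conditional Debreu Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drapeau and Jamneshan showed that a conditionally upper semi-continuous, or continuous, preference order on a conditionally second countable space has a numerical representation with the same regularity.
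Their proof passes through a conditional version of Debreu's Gap Lemma.
We give a direct proof.
An ordinary sequence of acts is selected once, the classical midpoint rule is applied to it state by state, and the level sets of the resulting function are written explicitly as unions of contour sets.
The same construction yields the conditional Gap Lemma and, for non-trivial preferences, the characterization of representability by order density.
Neither the classical theorems nor a transfer principle is used.

\medskip\noindent
\textsc{Keywords:} Conditional Preferences, Continuous Utility, Gap Lemma, Bisection.\\
\textsc{AMS Classification:} 91B06. \quad \textsc{JEL Classification:} C60, D81.
\end{abstract}

\section{Introduction}

A decision maker may be unable to rank two acts today and yet be able to rank them in each of the circumstances that tomorrow can bring.
A commuter, for instance, favours the bicycle on a dry morning and the train on a wet one.
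\citet{dj} describe such behaviour by a single relation, a conditional preference order, which is complete only after conditioning on events.
The utility of an act is then a random variable.
Their main result carries the theorems of \citet{debreu1954,debreu1964} and \citet{rader} over to this setting: on a conditionally second countable space, conditionally upper semi-continuous preferences have a conditionally upper semi-continuous representation, and conditionally continuous preferences have a conditionally continuous one.

Already without conditioning, continuity is the delicate point.
It is usually obtained from Debreu's Gap Lemma, by which a set of reals can be rescaled increasingly so that all its non-degenerate gaps are open.
Shorter arguments than Debreu's were found by \citet{bowen}, \citet{jaffray}, \citet{beardon} and \citet{ouwehand}.
For semi-continuity alone, see also \citet{vw} and \citet[Remark 2.2]{dp}.

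We know of two routes to the conditional theorem.
The proof in \citep{dj} first builds a preliminary representation from a conditional measure.
It then shows, by the conditional axiom of choice, that the jumps of its range are conditionally countable, and extracts an order dense subset.
A second function is obtained on this subset by Zorn's Lemma, and the gaps of its extension are analysed along the lines of \citep{ouwehand}.
Finally the two functions are composed, and semi-continuity is checked for each type of gap.
The other route is to translate the statement into a Boolean-valued model, following \citet{az}; see \citet{cj} for a related transfer principle.
This requires the model theory, and it takes the classical theorem as an input.

Our approach constructs one function, directly on the set of acts.
It rests on three observations.
\begin{itemize}
\item \emph{Selection:} a countable base gives countably many upper sets which separate the acts. Witnesses for three kinds of properties of these sets form an ordinary sequence which sees every strict preference. Jumps need not be listed or counted.
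\item \emph{Bisection:} on an ordinary sequence, a conditional preference is a classical total preorder in almost every state. The midpoint rule is therefore a plain recursion of random variables.
\item \emph{Halving:} under this rule, the two values enclosing a given level either stay where they are or at least halve their distance. Hence they converge to the level or are eventually constant. This gives a formula for the level sets, from which continuity can be read off.
\end{itemize}
The representation theorem thus needs no preliminary utility and no Gap Lemma.
The latter becomes a by-product of the third observation.

Several ingredients are borrowed.
The midpoint rule is a textbook device in the tradition of Cantor, used for the Gap Lemma in \citep{ouwehand} and \citep{dj}, and the halving argument is a shortened form of the estimate made there.
The density condition in Lemma \ref{lem:pivots} is that of \citet{jaffray}.
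Separating families go back to \citet{milgram}, and the family which we attach to a base underlies the function of \citet{rader}.
Lemma \ref{lem:witness} is the maximum principle of Boolean-valued models, see \citet{bell}, whose short proof we include.
Our contribution is the direct selection in Lemma \ref{lem:pivots}, the resulting reduction to a computation state by state, and the formula \eqref{eq:levels} for the level sets.

Sections \ref{sec:sets} and \ref{sec:pref} recall the framework.
Section \ref{sec:rep} proves the representation results, Theorems 4.6, 4.8 and 7.3 of \citep{dj}, and Section \ref{sec:gap} proves the conditional Gap Lemma, Theorem 7.2 there.
A routine verification of notation is deferred to Appendix \ref{app}.

\section{Conditional Sets}\label{sec:sets}

As in \citep{dj}, let $\A$ be the algebra of events of a probability space $\Omega$, modulo null sets.\footnote{The probability itself is never used. All we need is a $\sigma$-algebra modulo a $\sigma$-ideal such that the quotient is complete. By the Loomis--Sikorski theorem, see \citep{gh}, every complete Boolean algebra has this form. The proofs apply unchanged, with ``null'' referring to the ideal.}
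It is a complete Boolean algebra, and $\bigcup$ and $\bigcap$ denote its suprema and infima.
For countable families these are the usual set operations.
The conditional reals $\R=L^0(\A)$ are the random variables modulo almost sure equality, and $\N$ consists of those with values in $\mathbb{N}$.
Inequalities between them, strict or not, are meant almost surely.

A \emph{conditional set} is a non-empty set $X$ with conditioning maps $x\mapsto x|A$, $A\in\A$, subject to two rules.
Elements which agree on an event agree on every smaller one.
Moreover, for every partition $(A_i)$ of $\Omega$ and every family $(x_i)$ in $X$, exactly one element $\sum x_i|A_i$, their concatenation, agrees with $x_i$ on $A_i$ for all $i$.
A \emph{conditional subset} $Y\sqsubseteq X$ \emph{living on} $A$ is a set $Z|A$, where $Z\subseteq X$ is non-empty and closed under concatenation.
Ordered by conditional inclusion $\sqsubseteq$, the conditional subsets form a complete Boolean algebra with operations $\sqcup$, $\sqcap$ and ${}^\sqsubset$, see \citep{djkk}.
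A \emph{conditional function} is a map which commutes with concatenation.

Call a map $P:X\to\A$ a \emph{local property} if $x|A=y|A$ implies $P(x)\cap A=P(y)\cap A$.
We think of $P(x)$ as the event on which $x$ has the property.
Complements, arbitrary unions and arbitrary intersections of local properties are local.

\begin{lemma}\label{lem:witness}
Every local property $P$ has a \emph{witness}, that is, an element $x^\ast\in X$ such that $P(x)\subseteq P(x^\ast)$ for all $x\in X$.
\end{lemma}
\begin{proof}
Take a maximal family of pairwise disjoint non-empty events $A_i$, each contained in some $P(x_i)$.
By maximality, $P(x)\subseteq\bigcup A_i$ for every $x$.
If $x^\ast$ agrees with $x_i$ on $A_i$ for all $i$, then $\bigcup A_i\subseteq P(x^\ast)$ by locality.
\end{proof}

For $Y\sqsubseteq X$, let $\ev{x\in Y}$ be the largest event on which $x$ belongs to $Y$, and let $\ev{x\notin Y}$ be its complement.
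This identifies conditional subsets with local properties.
The operations $\sqcup$, $\sqcap$, ${}^\sqsubset$ become union, intersection and complement of events, and conditioning on $A$ becomes intersection with $A$; see Appendix \ref{app}.
For random variables, $\ev{r\leqslant s}$ and similar expressions denote the usual events.

A \emph{conditional topology} is a collection of conditional subsets, called open, whose conditional complements are called closed.
We only use that it contains $X$ and is closed under conditioning, finite conditional intersections and arbitrary conditional unions.
It is \emph{conditionally second countable} if it has a base $(O_n)_{n\in\N}$ which is a conditional sequence, so that $O_n$ agrees with $O_k$ on $\ev{n=k}$ for $k\in\mathbb{N}$.
Splitting according to the value of the index, the base property reads
\begin{equation}\label{eq:base}
\ev{y\in O}=\bigcup_{k\in\mathbb{N}}\ev{y\in O_k}\cap\ev{O_k\sqsubseteq O}\qquad\text{for $O$ open and $y\in X$},
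\end{equation}
where $\ev{O_k\sqsubseteq O}=\bigcap_{w\in X}\big(\ev{w\notin O_k}\cup\ev{w\in O}\big)$.
The conditional topology of $\R$ has as a base the intervals $\oi{s,t}=\set{r\in\R: s<r<t}$, where $s<t$.

\section{Conditional Preference Orders}\label{sec:pref}

Let $\pref$ be a relation on $X$ whose graph $G$ is a conditional subset of $X\times X$ living on $\Omega$, and put $\ev{x\pref y}=\ev{(x,y)\in G}$.
Thus $x\pref y$ means $\ev{x\pref y}=\Omega$.
We write $x\sim y$ if $x\pref y$ and $y\pref x$.
We say that $x\succ y$ \emph{on} $A$ if $A$ is contained in
\[
\ev{x\succ y}:=\ev{x\pref y}\setminus\ev{y\pref x},
\]
and we omit the event when $A=\Omega$.

\begin{definition}[\citep{dj}]
The relation $\pref$ is a \emph{conditional preference order} if it is reflexive, transitive and \emph{locally complete}: unless $x\sim y$, one of $x\succ y$ and $y\succ x$ holds on some non-empty event.
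It is \emph{non-trivial} if $x_0\succ y_0$ for some $x_0,y_0\in X$.
\end{definition}

The next lemma restates these axioms in terms of events; compare \citep[Lemma 3.2]{dj}.

\begin{lemma}\label{lem:total}
For a conditional preference order and all $x,y,z\in X$,
\[
\ev{x\pref y}\cap\ev{y\pref z}\subseteq\ev{x\pref z}\qquad\text{and}\qquad\ev{x\pref y}\cup\ev{y\pref x}=\Omega.
\]
\end{lemma}
\begin{proof}
If $A$ is the intersection on the left, then $x|A+y|A^c\pref y\pref z|A+y|A^c$, and transitivity gives the inclusion.
If $D$ is the complement of the union on the right and $y'=y|D+x|D^c$, then $\ev{x\pref y'}=\ev{y'\pref x}=D^c$.
Neither of $x$ and $y'$ is anywhere strictly preferred to the other, so $x\sim y'$ and $D=\emptyset$.
\end{proof}

\begin{remark}\label{rem:statewise}
Given countably many acts, fix representatives of the events $\ev{x\pref y}$ between them.
By Lemma \ref{lem:total}, for every state $\omega$ outside one null set, the relation ``$\omega\in\ev{x\pref y}$'' is a classical total preorder on these acts.
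Assertions which involve only countably many acts and events may therefore be checked state by state.
\end{remark}

\section{Conditional Numerical Representations}\label{sec:rep}

A \emph{conditional numerical representation} of $\pref$ is a conditional function $U:X\to\R$ such that $x\pref y$ is equivalent to $U(x)\geqslant U(y)$.
Applying this to $x$ and $y|A+x|A^c$ for every event $A$, one sees that the equivalence amounts to
\begin{equation}\label{eq:rep}
\ev{x\pref y}=\ev{U(x)\geqslant U(y)}\qquad\text{for all }x,y\in X.
\end{equation}
From now on, expressions such as $\set{x: z\succ x}$ and $\set{U<m}$ denote the conditional subsets given by the local properties $x\mapsto\ev{z\succ x}$ and $x\mapsto\ev{U(x)<m}$.

The preference is \emph{conditionally upper semi-continuous} if every $\set{x: z\succ x}$ is open, that is, if every $\set{x: x\pref z}$ is closed.
It is \emph{conditionally continuous} if every $\set{x: x\succ z}$ is open as well.
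The function $U$ is \emph{conditionally upper semi-continuous} if $\set{U<m}$ is open for every $m\in\R$, and \emph{conditionally continuous} if conditional preimages of open sets are open.
Finally, a \emph{conditionally countable order dense subset} is the range of a conditional sequence $(d_n)_{n\in\N}$ such that $x\succ y$ implies $x\pref d_n\pref y$ for some $n\in\N$.

\begin{theorem}\label{thm:main}
Let $\pref$ be a conditional preference order on $X$ which satisfies one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item\label{h:top} it is conditionally upper semi-continuous for some conditionally second countable topology;
\item\label{h:rep} it has a conditional numerical representation;
\item\label{h:dense} it is non-trivial and $X$ has a conditionally countable order dense subset.
\end{enumerate}
Then $X$ has a conditionally countable order dense subset, and $\pref$ has a conditional numerical representation $U$ with the following property.
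In every conditional topology for which $\pref$ is conditionally upper semi-continuous, respectively continuous, so is $U$.
\end{theorem}

Case \ref{h:top} gives Theorem 4.8 of \citep{dj}, and case \ref{h:rep} gives Theorem 7.3.
Cases \ref{h:rep} and \ref{h:dense} together give Theorem 4.6, non-triviality being a standing assumption in that paper.
The three conditions enter the proof only through the following consequence.

\begin{lemma}\label{lem:sep}
Under each of \ref{h:top}, \ref{h:rep} and \ref{h:dense}, there are conditional subsets $H_n\sqsubseteq X$, $n\in\mathbb{N}$, such that
\begin{equation}\label{eq:sep}
\ev{x\succ y}=\bigcup_{n}\ev{x\in H_n}\cap\ev{y\notin H_n}\qquad\text{for all }x,y\in X.
\end{equation}
\end{lemma}
\begin{proof}
The sets below satisfy $\ev{x\in H_n}\cap\ev{y\pref x}\subseteq\ev{y\in H_n}$, by transitivity or by \eqref{eq:rep}.
This gives ``$\supseteq$'', so only ``$\subseteq$'' needs an argument.

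\ref{h:top} Define $H_n$ by $\ev{x\in H_n}=\ev{O_n\sqsubseteq\set{w: x\succ w}}$.
By \eqref{eq:base}, the event $\ev{x\succ y}$ is the union of the events $\ev{y\in O_n}\cap\ev{x\in H_n}$.
Moreover $\ev{y\in O_n}\subseteq\ev{y\notin H_n}$, because $\ev{y\succ y}=\emptyset$.

\ref{h:rep} If $u$ is a representation, take the sets $\set{u>q}$, $q\in\mathbb{Q}$, and use \eqref{eq:rep}.

\ref{h:dense} Take the sets $\set{w: w\pref d_k}$ and $\set{w: w\succ d_k}$, $k\in\mathbb{N}$.
Let $A=\ev{x\succ y}$.
Order density, applied to $x|A+x_0|A^c\succ y|A+y_0|A^c$, shows that in almost every state of $A$ there is $k$ with $x\pref d_k\succ y$ or $x\succ d_k\pref y$.
One of the two sets of index $k$ then contains $x$ and not $y$.
\end{proof}

We now select the sequence on which the whole construction takes place.

\begin{lemma}\label{lem:pivots}
If \eqref{eq:sep} holds, there is an ordinary sequence $(z_k)$ in $X$ such that, for all $x,y\in X$,
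\begin{equation}\label{eq:pivots}
\ev{x\succ y}\subseteq\bigcup_{j,k}\ev{x\pref z_k\succ z_j\pref y}\qquad\text{and}\qquad\bigcup_{j,k}\ev{z_j\pref x\pref z_k}=\Omega.
\end{equation}
\end{lemma}
\begin{proof}
Add $X$ and $X|\emptyset$ to the sets $H_n$, which does not affect \eqref{eq:sep}.
Let $(z_k)$ list one witness for each of the countably many local properties
\begin{align*}
P_{ni}(w)&=\ev{w\in H_n}\cap\ev{w\notin H_i},\\
L_n(w)&=\ev{w\in H_n}\cap\bigcap_{v\in X}\big(\ev{v\notin H_n}\cup\ev{v\pref w}\big)&&\text{($w$ is worst in $H_n$)},\\
M_n(w)&=\ev{w\notin H_n}\cap\bigcap_{v\in X}\big(\ev{v\in H_n}\cup\ev{w\pref v}\big)&&\text{($w$ is best outside $H_n$)}.
\end{align*}
We claim that
\begin{equation}\label{eq:cofinal}
\ev{x\in H_n}\subseteq\bigcup_k\ev{z_k\in H_n}\cap\ev{x\pref z_k},\qquad
\ev{y\notin H_n}\subseteq\bigcup_j\ev{z_j\notin H_n}\cap\ev{z_j\pref y}.
\end{equation}
Consider the first inclusion.
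On $L_n(x)$, the witness of $L_n$ will do.
The rest of $\ev{x\in H_n}$ is covered by the events $\ev{v\in H_n}\cap\ev{x\succ v}$, $v\in X$, and hence, by \eqref{eq:sep}, by the events $P_{ni}(v)\cap\ev{x\in H_i}$.
On such an event the witness $z$ of $P_{ni}$ lies in $H_n$ and outside $H_i$, so that $x\succ z$ by \eqref{eq:sep}.
The second inclusion is the mirror image, with $M_n$ and $P_{in}$ in place of $L_n$ and $P_{ni}$.

The first part of \eqref{eq:pivots} follows from \eqref{eq:sep} and \eqref{eq:cofinal}, since $z_k\succ z_j$ wherever $z_k\in H_n$ and $z_j\notin H_n$.
The second part is \eqref{eq:cofinal} for the two added sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Number the sequence given by Lemmas \ref{lem:sep} and \ref{lem:pivots} as $z_2,z_3,\ldots$.
Its concatenations form a conditionally countable order dense subset: if $x\succ y$, take in each state the first $k$ with $x\pref z_k\pref y$.
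Adjoin two formal symbols, $z_0$ ranked strictly below and $z_1$ ranked strictly above every act.
The computations which follow involve the $z_n$ and at most two further acts at a time, so by Remark \ref{rem:statewise} we may carry them out state by state.

\medskip\noindent\textit{Step 1: Bisection.}
Define random variables by $f_0=0$, $f_1=1$ and
\begin{equation}\label{eq:mid}
f_n=\tfrac12\Big(\max\set{f_k: k<n,\ z_n\pref z_k}+\min\set{f_k: k<n,\ z_k\pref z_n}\Big),\qquad n\geqslant2.
\end{equation}
By induction, $f_0,\ldots,f_n$ are ordered exactly as $z_0,\ldots,z_n$ are.
Indeed, if $z_n$ is indifferent to an earlier $z_k$, then $f_n=f_k$.
Otherwise $f_n$ is the midpoint of two adjacent earlier values, those of the neighbours of $z_n$.
Set
\begin{equation}\label{eq:U}
U(x)=\sup\set{f_n: x\pref z_n}=\sup_n f_n1_{\ev{x\pref z_n}}.
\end{equation}
If $x$ and $y$ agree on an event, then so do $U(x)$ and $U(y)$.
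Hence $U:X\to\R$ is a conditional function, and $U(z_n)=f_n$ for $n\geqslant2$.
Where $x\pref y$, we have $U(x)\geqslant U(y)$.
Where $x\succ y$, the first part of \eqref{eq:pivots} gives $j,k$ with $U(x)\geqslant f_k>f_j\geqslant U(y)$.
Thus $U$ satisfies \eqref{eq:rep}.
The second part of \eqref{eq:pivots} gives $0<U(x)<1$.
Consequently, for every $n\geqslant0$, the value $U(x)$ compares with $f_n$ as $x$ compares with $z_n$.

\medskip\noindent\textit{Step 2: Halving.}
Fix $m\in\R$ with $0\leqslant m\leqslant1$.
For $n\geqslant1$ let
\[
a_n=\max\set{f_k: k\leqslant n,\ f_k\leqslant m},\qquad b_n=\min\set{f_k: k\leqslant n,\ f_k\geqslant m},
\]
and let $a=\sup a_n$ and $b=\inf b_n$.
The interval $[a_n,b_n]$ changes at the next step only if $f_{n+1}$ falls strictly inside it.
In that case $f_{n+1}$ is its midpoint, and the length is at least halved.
So the intervals shrink to a point or are eventually constant.
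Since $a_n=m$ holds exactly when $b_n=m$, in almost every state
\begin{equation}\label{eq:dichotomy}
\text{either}\quad a=m=b,\qquad\text{or}\quad a=a_n<m<b_n=b\ \text{ for all large }n.
\end{equation}
No $f_n$ lies strictly between $a$ and $b$.
By \eqref{eq:U}, neither does $U(x)$, for any $x\in X$.

\medskip\noindent\textit{Step 3: Level sets.}
In both cases of \eqref{eq:dichotomy}, the inequality $U(x)<m$ is equivalent to $U(x)<b$, and $b=\sup\set{f_n: f_n\leqslant b}$.
Hence $U(x)<m$ holds exactly when $U(x)<f_n\leqslant b$ for some $n$.
In the same way, $U(x)>m$ holds exactly when $U(x)>f_n\geqslant a$ for some $n$.
These are identities of events for each $x$, and by Step 1 they say that
\begin{equation}\label{eq:levels}
\begin{aligned}
\set{U<m}&=\bigsqcup_{n\geqslant0}\ \set{x: z_n\succ x}\,\big|\,\ev{f_n\leqslant b},\\
\set{U>m}&=\bigsqcup_{n\geqslant0}\ \set{x: x\succ z_n}\,\big|\,\ev{f_n\geqslant a}.
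\end{aligned}
\end{equation}
For $n=0,1$ the contour sets on the right are $X$ or $X|\emptyset$.
An arbitrary $m\in\R$ can be replaced by $(m\vee0)\wedge1$ without changing the sets on the left, because $0<U<1$.

If $\pref$ is conditionally upper semi-continuous, the first line of \eqref{eq:levels} shows that every $\set{U<m}$ is open.
If $\pref$ is conditionally continuous, the second line shows that every $\set{U>m}$ is open too.
Then the preimage $\set{U>s}\sqcap\set{U<t}$ of each basic interval $\oi{s,t}$ is open, and $U$ is conditionally continuous.
\end{proof}

\begin{remark}
Order density cannot replace \eqref{eq:pivots} in Step 1.
Let $\A$ be trivial, let $X=[0,1]\cup[2,3]$, and let $(z_k)$ enumerate the rationals of $X$ other than $2$.
This sequence is order dense, but \eqref{eq:U} gives $U(1)=U(2)$.
Both ends of a jump must be selected, which is the purpose of $L_n$ and $M_n$.
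The same precaution is needed in Step 3 of the proof of \citep[Theorem 7.2]{dj}.
\end{remark}

\section{Conditional Gap Lemma}\label{sec:gap}

A \emph{conditional interval} is a conditionally convex subset of $\R$, that is, a conditional subset which contains everything between any two of its elements.
A \emph{conditional gap} of $T\sqsubseteq\R$ is a conditional interval $I$ which is maximal among those contained in $T^\sqsubset$ and which satisfies $\inf T^\sqsubset<\inf I\leqslant\sup I<\sup T^\sqsubset$ on the event where it lives.
In particular, its endpoints are finite.

\begin{theorem}[Conditional Gap Lemma]\label{thm:gap}
Let $S\sqsubseteq\R$.
There is a conditionally strictly increasing function $g:S\to\R$ such that every conditional gap of $g(S)$ has the form $\set{a}|A+\oi{a,b}|B$ with disjoint events $A$ and $B$.
\end{theorem}
\begin{proof}
Restricting the algebra, we may assume that $S$ lives on $\Omega$.
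The order $\geqslant$ on $S$ is a conditional preference order represented by the identity.
Let $g$ be the function \eqref{eq:U} for this order.
It is conditionally strictly increasing by \eqref{eq:rep}.

Let $I$ be a conditional gap of $g(S)$, and work on the event where $I$ lives.
If a conditional interval $J\sqsubseteq g(S)^\sqsubset$ meets $I$ on an event $C$, then $I\sqcup J|C$ is again a conditional interval in $g(S)^\sqsubset$, so that $J|C\sqsubseteq I$ by maximality.
As $0<g<1$ and $I$ has finite endpoints, it follows that $I$ nowhere meets the rays $\set{r: r\leqslant0}$ and $\set{r: r\geqslant1}$.
Since $f_n=g(z_n)$ for $n\geqslant2$, we obtain $\ev{f_n\in I}=\emptyset$ for all $n\geqslant0$.

Pick $m\in I$ and apply Step 2 to it.
The numbers $a_n$ and $b_n$ are concatenations of the $f_k$, so they nowhere belong to $I$.
By convexity, $a_n<r<b_n$ for all $r\in I$ and all $n$.
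On $A=\ev{a=b}$ this forces $I=\set{a}$.
On $B=\ev{a<b}$ it gives $I\sqsubseteq\oi{a,b}$, by \eqref{eq:dichotomy}.
The interval $\oi{a,b}|B$ contains $m|B$ and nowhere meets $g(S)$, so maximality gives the reverse inclusion.
\end{proof}

\appendix
\section{Technical Proofs}\label{app}

We verify the identification of conditional subsets with local properties made in Section \ref{sec:sets}.

Let $Y=Z|A$ and $x\in X$.
Consider the events $B\subseteq A$ on which $x$ agrees with some element of $Z$, and take a maximal disjoint family of non-empty ones.
Its union contains every such event.
Concatenating the corresponding elements of $Z$ shows that the union is itself such an event.
Hence $\ev{x\in Y}$ exists, and it is clearly local in $x$.

If $Y\sqsubseteq Y'$, then $\ev{x\in Y}\subseteq\ev{x\in Y'}$ for all $x$.
Conversely, these inclusions applied to $x\in Z$ give $x|A\in Y'|A$, that is, $Y\sqsubseteq Y'$.

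Now let $P$ be a local property with witness $x^\ast$, and put $A=P(x^\ast)$ and $Z=\set{z\in X: P(z)=A}$, an ordinary subset of $X$.
It is non-empty and, by locality, closed under concatenation.
Every $x$ agrees on $P(x)$ with $x|P(x)+x^\ast|P(x)^c$, which belongs to $Z$.
If $x$ agrees on $B\subseteq A$ with an element of $Z$, then $B\subseteq P(x)$ by locality.
Thus $\ev{x\in Z|A}=P(x)$.

The map $Y\mapsto\ev{\,\cdot\in Y}$ is therefore an order isomorphism onto the local properties, and so it preserves suprema, infima and complements.
That conditioning on an event corresponds to intersecting with it is immediate from the definition.

\end{document}
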